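# From Subspace Encoders to State-Space Models: A Hankel-Type Error Bound for Nonlinear Systems with White Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoder-based identification compresses past data into a latent state that is trained to predict a short window of outputs. For linear systems, Hankel approximation theory turns a good compression of the past into a good state-space model of the same order. This paper proves a mean-square counterpart for nonlinear systems. Consider any causal time-invariant system with i.i.d. input and square-integrable output, and any causal stationary encoder. Let $D$ be the sum, over all horizons, of the least mean-square errors of predicting the output from the encoded state and the later inputs. We show that one run of the stochastic model defined by the one-step transition law of the encoded state has mean-square simulation error at most $4D$, at every horizon. No smoothness, contraction or latent consistency is assumed. The constant 4 is sharp for this model, and no construction that preserves the number of states can guarantee a constant below 1. If the input law has no atoms, a deterministic measurable transition map achieves the bound up to an arbitrarily small error. Examples show that neither this condition nor the independence of the inputs can be dropped. For Gaussian input and systems of finite mean-square sensitivity, we also obtain stable deterministic models whose error is bounded by a tail sum of nonlinear Hankel singular values.

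## 1 Introduction

A state has two tasks. It must summarize what the past says about the future, and it must be updatable without consulting the past again. For linear systems the first task essentially implies the second. The Adamyan–Arov–Krein theorem [2] shows that the best rank-$n$ approximation of the Hankel operator is attained by a system of order $n$, and the discarded Hankel singular values bound the error of reduced models [3]. This is why subspace identification can first compress the past and then fit a transition matrix.

The *subspace-encoder network* (SUBNET) of Beintema, Schoukens and Tóth [1] carries this programme to nonlinear systems. An encoder maps past data to a state, from which $T$ outputs are predicted, and only the output error is minimized. The authors argue that this loss suffices to train the state. Their consistency analysis, however, lets $T\to\infty$ and assumes a convergent predictor and an exact model in the model set. At finite $T$ the loss does not control the later behaviour of the trained transition map. An exact model augmented with a counter can have zero error for $T$ steps and any error afterwards.

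This leaves a basic question. *If an encoder predicts well, is there a recursive model on the same state space that simulates well, and how much accuracy is lost?* The difficulty is that a recursive model must compress its own, already compressed, state at every step. The usual estimates add the resulting errors in norm and multiply them by Lipschitz constants of the dynamics. They also need the next latent state to be predictable, which the SUBNET loss never asks for.

We show that, for white input, none of this is needed. The model is the simplest available: draw the next state from its conditional law in the encoded data. Its mean output is a product of conditional expectations applied to the true output, and a single run is controlled by an inequality for products of projections that is known in quantum information theory [13, 14].

The main contributions, for i.i.d. input unless stated otherwise, are:

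- A bound on the simulation error, at all horizons, by four times the cumulative prediction error of the encoder, with a version that uses only a truncated loss and the memory of the system (Theorem 4).
- Deterministic measurable models with the same guarantee, up to an arbitrarily small error, for atomless input laws (Theorem 6), and two-sided bounds on the best error attainable with $N$ states (Theorem 7).
- An a priori reduction bound in terms of nonlinear Hankel singular values for Gaussian input (Theorem 8).
- A weaker guarantee, in distribution, for arbitrary stationary data (Theorem 10).
- Examples showing that the constant is sharp for our model and optimal within a factor 4 among all models, and that the conditions on the input are needed (Propositions 11–14).

Section 2 states the problem and Section 3 describes the model. Section 4 contains the analysis, Section 5 the examples and Section 6 the conclusions.

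## 2 Problem setting and preliminaries

### 2.1 Data-generating system

Consider a causal time-invariant system

$$y_t=G(u_{t-1},u_{t-2},\dots),\qquad t\in\mathbb Z, \tag{1}$$

with stationary input $u_t\in\mathbb R^{n_u}$ and noise-free output $y_t\in\mathbb R^{n_y}$. We assume only that $G$ is measurable and $\mathbb E|y_t|^2<\infty$. Write $u_a^b=(u_a,\dots,u_b)$, $\langle a,b\rangle=\mathbb E[a^\top b]$ and $\|a\|^2=\langle a,a\rangle$. The *memory* of the system is

$$m_T=\big\|y_T-\mathbb E[y_T\mid u_0^{T-1}]\big\|^2 .$$

By stationarity and martingale convergence, $m_T\downarrow0$. No rate of decay is assumed.

### 2.2 Encoders and their loss

An encoder produces a state $z_t$ in a Borel subset $\mathcal Z$ of a Euclidean space, possibly a finite set. Let $\mathcal P_t=\sigma(z_s,u_{s-1}:s\le t)$.

**Condition 1 (White input, causal encoder).** The process $(u_t,z_t)$ is stationary, and $u_t$ is independent of $\mathcal P_t$ for every $t$.

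It follows that $u_t,u_{t+1},\dots$ are i.i.d. and independent of $\mathcal P_t$. If the input is i.i.d., any fixed measurable function of past inputs and past measured outputs qualifies, provided the measurement noise is stationary and independent of the input.

The least $j$-step prediction error from the encoded state, and its cumulative version, are

$$d_j=\big\|y_j-\mathbb E[y_j\mid z_0,u_0^{j-1}]\big\|^2,\qquad D_T=\sum_{j=0}^{T-1}d_j,\qquad D=\sum_{j=0}^{\infty}d_j . \tag{2}$$

These are static quantities: each horizon may use its own decoder. For a linear system with standard Gaussian input and an optimal linear encoder of dimension $n$, $D$ is the sum of the squared Hankel singular values beyond the $n$-th.

In the output-error form of SUBNET, the prediction $\hat y_{j|0}$ is a function of $(z_0,u_0^{j-1})$. Therefore

$$D_T\le T\Delta_T,\qquad \Delta_T=\frac1T\sum_{j=0}^{T-1}\|y_j-\hat y_{j|0}\|^2 . \tag{3}$$

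For zero-mean white measurement noise and an encoder that reads strictly past samples, $\Delta_T$ is the expected truncated loss of [1] minus the noise power.

### 2.3 Realization problem

Given an encoder, we seek a model on the same state space,

$$\hat z_{k+1}=F(\hat z_k,u_k,\omega_k),\qquad \hat y_k=H(\hat z_k), \tag{4}$$

whose error is bounded in terms of (2). Here $\omega_k$ is an i.i.d. uniform sequence, independent of the data. The model is *deterministic* if $F$ does not depend on $\omega_k$. The initial state may depend on past inputs and on independent randomness. After time $0$ the model sees only the input.

## 3 The closure method

### 3.1 Markov closure of an encoder

**Definition 2 (Closure).** Let $\mu$ be the law of $z_0$, and let $K(\cdot\mid z,u)$ be the conditional law of $z_1$ given $(z_0,u_0)=(z,u)$. The *closure* of the encoder is the model (4) in which $F(z,u,\omega)$ has law $K(\cdot\mid z,u)$ and $H(z)=\mathbb E[y_0\mid z_0=z]$.

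A measurable $F$ exists because $\mathcal Z$ is a standard Borel space. The encoded process $z_t$ need not be Markov, and $z_{t+1}$ may be far from any function of $(z_t,u_t)$.

The closure has the following *invariance property* under Condition 1. If $\hat z_0$ has law $\mu$, then every $\hat z_k$ has law $\mu$ and is independent of $u_k,u_{k+1},\dots$. Indeed, by induction $(\hat z_k,u_k)$ has the law of $(z_0,u_0)$, so $\hat z_{k+1}$ has the law of $z_1$.

### 3.2 Parameter estimation

The closure can be estimated in three steps.

1. Train an encoder with a truncated loss and discard its decoder.
2. Estimate $H$ by regressing the measured output on $z_t$.
3. Estimate $K$ by maximizing the one-step likelihood of $z_{t+1}$ given $(z_t,u_t)$.

The last two steps need no propagation through time. Proposition 9 accounts for their errors.

### 3.3 User guidelines

- Judge an encoder by the *sum* of its errors over the window. The average can be smaller than the best attainable simulation error by an arbitrary factor (Proposition 12).
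- Choose $T$ so that $m_T$ is below the required accuracy.
- Sample the transition. The guarantee does not cover replacing $K$ by its mean.
- A coloured input can be handled if $\xi_{t+1}=a(\xi_t,w_t)$ and $u_t=b(\xi_t,w_t)$, where $w$ is i.i.d., $\xi_t$ is a known function of the past, and $w_t$ is recoverable from $(\xi_t,u_t)$. Apply the results with input $w$ and encoder $(z,\xi)$. Inequality (3) remains valid, and the closure updates $\xi$ exactly. The price is the additional state $\xi$.

### 3.4 Comparison to the state-of-the-art

Nonlinear balancing [4] supplies reduction coordinates, and error bounds are available when incremental Gramian inequalities hold [5]. Gradient-covariance methods [6, 7] bound the error of the static compression. We bound the error of the resulting dynamics, for arbitrary coordinates. Our bound is in mean square under the given input law, so it does not replace the worst-case bounds of [2, 3, 5].

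Fitting one-step transitions to an encoded state is established practice [8, 9]. Guarantees for approximate information states and latent models [10, 11] require a small error in predicting the next latent state, together with Lipschitz or similar constants. The guarantees for truncated training in [12] assume an incrementally stable network. Theorem 4 needs neither. The memory required for prediction and for generation is compared in [23] for hidden Markov sources.

The closure itself is an old construction. It underlies Ulam's method, Markov state models [16], state aggregation with stationary weights [18] and effective dynamics, for which pathwise estimates are known under Poincaré and Lipschitz conditions [17].

Our bound for the mean output follows the pattern of the tensor-train truncation bound [15]. For finite $\mathcal Z$, however, computing that mean requires propagating a whole probability vector. The step that preserves the state space is the bound for a *single run*. It rests on a form of Gao's union bound [13, 14]. To our knowledge, this use of that inequality and the resulting realization theorem are new.

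## 4 Theoretical analysis

### 4.1 Simulation error bound

The following lemma is essentially contained in [13–15]. We include a proof.

**Lemma 3 (Products of projections).** Let $P_1,\dots,P_n$ be orthogonal projections in a real Hilbert space. Put $p=P_n\cdots P_1y$ and $E=\sum_i\|y-P_iy\|^2$. Then

$$\|y-p\|^2\le E,\qquad \langle y,y-p\rangle\le 2E .$$

**Proof.** Let $p_0=y$, $p_i=P_ip_{i-1}$ and $r_i=p_{i-1}-p_i=(I-P_i)p_{i-1}$. By Pythagoras, $S=\sum_i\|r_i\|^2=\|y\|^2-\|p\|^2$. Since $r_i$ lies in the range of $I-P_i$,

$$J=\langle y,y-p\rangle=\sum_i\langle (I-P_i)y,r_i\rangle\le\sqrt{ES}.$$

Hence

$$0\le\|y-p\|^2=2J-S\le2\sqrt{ES}-S\le E .$$

This proves the first claim and shows that $S\le4E$. Consequently $J\le2E$. ∎

**Theorem 4 (Simulation error).** Assume Condition 1 and start the closure at $\hat z_0=z_0$. Let $\bar y_k$ be the mean of $\hat y_k$ over $\omega$.

(a) For every $k\ge0$,

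$$\|y_k-\hat y_k\|^2\le4D_{k+1}\le 4D,\qquad \|y_k-\bar y_k\|^2\le D_{k+1}. \tag{5}$$

(b) For every $T\ge1$ and every $k\ge0$,

$$\|y_k-\hat y_k\|\le2\sqrt{D_T}+3\sqrt{m_T}. \tag{6}$$

For $k\ge T$, (6) also holds for any other initial state with law $\mu$.

**Proof.** (a) Define the orthogonal projections

$$\Pi_j=\mathbb E[\,\cdot\mid z_j,u_j,u_{j+1},\dots].$$

Fix $k$ and write $y=y_k$. The inputs from time $k$ onwards are independent of $\mathcal P_k$. Together with stationarity, this gives

$$\Pi_ky=H(z_k),\qquad \|y-\Pi_jy\|^2=d_{k-j}\quad(0\le j\le k). \tag{7}$$

The inputs $u_{j+1},u_{j+2},\dots$ are independent of $(z_j,u_j,z_{j+1})$. So, for square-integrable $\varphi$,

$$\Pi_j\,\varphi(z_{j+1},u_{j+1},\dots)=\int\varphi(z',u_{j+1},\dots)\,K(dz'\mid z_j,u_j).$$

The right-hand side is the backward recursion for expectations in the closure. Applying it for $j=k-1,\dots,0$ yields

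$$\bar y_k=\Pi_0\Pi_1\cdots\Pi_k\,y . \tag{8}$$

The second inequality in (5) now follows from (7) and Lemma 3.

By the invariance property, $\|\hat y_k\|=\|H(z_0)\|\le\|y\|$. Since $\omega$ is independent of the data, $\langle y,\hat y_k\rangle=\langle y,\bar y_k\rangle$. Thus

$$\|y-\hat y_k\|^2\le2\|y\|^2-2\langle y,\bar y_k\rangle=2\langle y,y-\bar y_k\rangle\le4D_{k+1},$$

again by Lemma 3.

(b) For $k<T$, use (a). For $k\ge T$, the state $\hat z_{k-T}$ has law $\mu$ and is independent of the later inputs. We may therefore shift time and take $k=T$.

Write $y=y_T$, $\Pi=\mathbb E[\,\cdot\mid u_0,u_1,\dots]$ and $a=\Pi y$, so that $\|y-a\|^2=m_T$. Integrating the initial state in (8) against $\mu$, and using $\Pi\Pi_0=\Pi$, gives

$$p=\mathbb E[\hat y_T\mid u_0,u_1,\dots]=\Pi\,\Pi_1\cdots\Pi_T\,y .$$

Lemma 3 applies with $E=D_T+m_T$:

$$\|y-p\|^2\le D_T+m_T,\qquad\langle y,y-p\rangle\le2(D_T+m_T). \tag{9}$$

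We have $\langle a,\hat y_T\rangle=\langle a,p\rangle=\langle y,p\rangle$, $\|a\|^2=\|y\|^2-m_T$ and $\|\hat y_T\|\le\|y\|$. Hence

$$\|a-\hat y_T\|^2\le2\langle y,y-p\rangle-m_T\le4D_T+3m_T .$$

It follows that

$$\|y-a\|+\|a-\hat y_T\|\le2\sqrt{D_T}+(1+\sqrt3)\sqrt{m_T}, \tag{10}$$

which implies (6). ∎

By splitting the error into bias and variance, (5) also shows that the average of $M$ independent runs has mean-square error at most $(1+3/M)D$.

**Corollary 5 (Identification and reduction).** Assume Condition 1.

(a) For any output-error SUBNET, the closure of its encoder satisfies

$$\sup_{k\ge0}\|y_k-\hat y_k\|\le2\sqrt{T\Delta_T}+3\sqrt{m_T}.$$

(b) Suppose (1) is the stationary response of $x_{t+1}=f(x_t,u_t)$, $y_t=h(x_t)$, with $x_t$ a function of the past inputs. Let $z_t=\phi(x_t)$ for any measurable $\phi$. Define the incremental observability energy

$$L(x,x')=\sum_{j\ge0}\mathbb E\,|y_j(x)-y_j(x')|^2,$$

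where the responses from $x$ and $x'$ share the same input. Then

$$\sup_{k\ge 0}\|y_k-\hat y_k\|^2\le2\,\mathbb E\,L(x,x'),$$

where $x$ and $x'$ are conditionally independent draws of the stationary state given the value of $\phi$.

**Proof.** Part (a) combines (3) and (6). For (b), a conditional variance is half the mean-square difference of two conditionally independent copies. So $D=\frac12\mathbb E L(x,x')$, and (5) applies. ∎

Part (a) holds however the trained transition network behaves outside the window.

### 4.2 Deterministic transitions

If the input law has no atoms, the input itself can supply the randomness. This is the purification idea of [19].

**Theorem 6 (Deterministic model).** Assume Condition 1 and that the law of $u_0$ has no atoms. For every $T\geq1$ and $\varepsilon>0$ there is a measurable $F:\mathcal Z\times\mathbb R^{n_u}\to\mathcal Z$ with the following property. The model $\hat z_{k+1}=F(\hat z_k,u_k)$, $\hat z_0=z_0$, $\hat y_k=H(\hat z_k)$ has state law $\mu$ at all times, and

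$$\sup_{k\ge0}\|y_k-\hat y_k\|\le2\sqrt{D_T}+3\sqrt{m_T}+\varepsilon .$$

In particular, its mean-square error can be made at most $4D+\varepsilon$.

**Proof.** Take a finite Borel partition of $\mathbb R^{n_u}$, ignore its null cells, and let $C(u)$ be the cell containing $u$. Since the law has no atoms, there is a measurable $\omega(u)$ that is uniform on $[0,1]$ conditionally on each cell. Put

$$K_C(\cdot\mid z)=\mathbb E[K(\cdot\mid z,u_0)\mid u_0\in C].$$

Let $F(z,u)$ be the sample from $K_{C(u)}(\cdot\mid z)$ generated by $\omega(u)$.

Condition on $\mathcal P_0$, the earlier cells and the states up to time $k$. Both in this model and in the closure, the pair $(C(u_k),\hat z_{k+1})$ then has law $\mathbb P(u_0\in C)\,K_C(dz'\mid\hat z_k)$. So the data before time $0$, the cells and the states have the same joint law in the two models. In particular, $\hat z_k$ has law $\mu$.

Put $a_k=y_k$ for $k<T$ and $a_k=\mathbb E[y_k\mid u_{k-T}^{k-1}]$ for $k\ge T$. By (5) and (10), the closure satisfies

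$$\|y_k-a_k\|+\|a_k-\hat y_k\|\le2\sqrt{D_T}+3\sqrt{m_T}.$$

Let $b_k$ be the conditional expectation of $a_k$ given $\mathcal P_0$ and all the cells $C(u_j)$, $j\ge0$. The number $\|a_k-b_k\|$ is the same for all $k\ge T$. By martingale convergence along a generating sequence of partitions, we can therefore arrange $\sup_k\|a_k-b_k\|\le\varepsilon/2$.

Finally, $\|b_k-\hat y_k\|$ is the same in the two models, and the triangle inequality gives the bound. For the last claim, take $T$ large. ∎

### 4.3 Number of states

Without a regularity constraint, dimension does not measure the size of a state space, because $\mathbb R^n$ embeds measurably in $\mathbb R$. Cardinality does. Let $e(N)$ be the infimum of

$$\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\|y_k-\hat y_k\|^2 \tag{11}$$

over all models (4) with $N$ states. Let $D_T(N)$ and $D(N)$ be the infima of $D_T$ and $D$ over all $N$-valued functions of the past inputs.

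**Theorem 7 (Static and recursive compression).** For i.i.d. input and all $N,T\ge1$,

$$\frac{D_T(N)}{T}\le e(N)\le\min\Big\{4D(N),\ \big(2\sqrt{D_T(N)}+3\sqrt{m_T}\big)^2\Big\}.$$

If the input law has no atoms, the same holds for the infimum over deterministic models.

**Proof.** The upper bounds follow from Theorems 4 and 6.

For the lower bound, fix a model and a time $k$. Given the past inputs, $(y_k,\dots,y_{k+T-1})$ is a function $s_k$ of the later inputs. Regard $s_k$ as a random element of the corresponding $L^2$ space. Each state $z$ defines an element $c_z$ of that space, namely the $T$ model outputs from $z$ averaged over $\omega$. By independence and Jensen's inequality,

$$\sum_{j<T}\|y_{k+j}-\hat y_{k+j}\|^2\ge\mathbb E\min_z|s_k-c_z|_{L^2}^2\ge D_T(N).$$

The last step uses the encoder that selects the nearest $c_z$. Averaging over $k$ completes the proof. ∎

Thus the optimal design of a recursion is bracketed by a static quantization problem. If $m_T$ decays exponentially, $T$ can be taken logarithmic in the inverse accuracy.

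### 4.4 Nonlinear Hankel singular values

For Gaussian input the theorem gives an explicit deterministic model. Let $u_t\sim\mathcal N(0,I)$ be i.i.d. Suppose that $G$ belongs to the Gaussian Sobolev space $W^{1,2}$ and that its derivatives $g_i=\partial y_0/\partial u_{-i}$ satisfy

$$\sum_{i\ge1}i\,\mathbb E|g_i|_F^2<\infty . \tag{12}$$

Define a positive trace-class operator on $\ell^2$ by the blocks

$$\mathcal W_{il}=\sum_{j\ge0}\mathbb E[g_{j+i}^\top g_{j+l}],\qquad i,l\ge1 .$$

Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be its eigenvalues. For a linear system, the $\sigma_j$ are the Hankel singular values.

**Theorem 8 (A priori reduction bound).** Under these assumptions, for every $n$ there are a Schur stable $A\in\mathbb R^{n\times n}$, a matrix $B$ and a function $\bar H$ such that the stationary response of

$$\bar z_{t+1}=A\bar z_t+Bu_t,\qquad\bar y_t=\bar H(\bar z_t)$$

satisfies

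$$\|y_t-\bar y_t\|^2\le\sum_{j>n}\sigma_j^2 .$$

If $G$ is Lipschitz for the $\ell^2$ distance between input histories, then $\bar H$ is Lipschitz with the same constant.

**Proof.** Let the isometry $V:\mathbb R^n\to\ell^2$ consist of $n$ leading eigenvectors of $\mathcal W$. Put $X_t=(u_{t-1},u_{t-2},\dots)$ and $z_t=V^*X_t$, where the series converge in mean square.

As in [6, 7], apply the Gaussian Poincaré inequality conditionally on $z_0$ and the later inputs. It gives

$$d_j\le\mathbb E\,\big|(g_{j+1},g_{j+2},\dots)(I-VV^*)\big|_{HS}^2 .$$

Summing over $j$ yields $D\le\operatorname{tr}\mathcal W(I-VV^*)=\sum_{j>n}\sigma_j^2$.

The triple $(z_0,u_0,z_1)$ is Gaussian, so

$$K(\cdot\mid z,u)=\mathcal N(Az+Bu,\ I-AA^\top-BB^\top).$$

Here $A=V^*SV$, $S$ is the forward shift on $\ell^2$, and $B^\top$ is the first block of $V$. The matrix $A$ is a contraction. An eigenvector $v$ with eigenvalue of modulus one would make $Vv$ an eigenvector of $S$, and $S$ has none. So $A$ is stable.

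The closure therefore has a stationary solution $\hat z_t=\bar z_t+\xi_t$ with law $\mu$, where $\xi_t$ is Gaussian and independent of the input. Put $\bar H(z)=\mathbb E H(z+\xi_0)$. Then $\bar y_t$ is the conditional mean of $\hat y_t$ given the input.

By (9), the conditional mean of $\hat y_t$ given the last $T$ inputs has squared error at most $D_T+m_T$. Letting $T\to\infty$ and using martingale convergence gives $\|y_t-\bar y_t\|^2\le D$.

Finally, $H(z)=\mathbb E\,G(Vz+X_0-VV^*X_0)$. Both $H$ and $\bar H$ are thus averages of translates of $G$ along $V$, which proves the Lipschitz claim. ∎

For linear systems this model is the balanced truncation. For nonlinear systems it has the Wiener structure of Boyd and Chua [21], with an explicit relation between order and error.

### 4.5 Estimated transitions

**Proposition 9 (Estimation errors).** Assume Condition 1. Let $\tilde K$ and $\tilde H$ be fixed estimates, with $|y_t|\le R$ and $|\tilde H|\le R$. Put

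$$\eta=\mathbb E\,\mathrm{KL}\big(K(\cdot\mid z_0,u_0)\,\|\,\tilde K(\cdot\mid z_0,u_0)\big),\qquad\kappa=\|\tilde H(z_0)-H(z_0)\|.$$

The output $\tilde y_k$ of the estimated model, started at $z_0$, satisfies

$$\|y_k-\tilde y_k\|\le2\sqrt{D_T}+3\sqrt{m_T}+\kappa+2R\sqrt{k\eta}.$$

**Proof.** Let $p$ and $q$ be the joint densities of the data and the first $k$ model transitions under $K$ and $\tilde K$, with respect to a common dominating measure. The chain rule and the invariance property give $\mathrm{KL}(p\|q)=k\eta$. Hence $\|\sqrt p-\sqrt q\|_{L^2}^2\le k\eta$.

The function $\varphi=|y_k-\tilde H(\hat z_k)|$ is at most $2R$, so

$$\|\varphi\sqrt q\|_{L^2}\le\|\varphi\sqrt p\|_{L^2}+2R\sqrt{k\eta}.$$

By (6) and the invariance property, the first term on the right is at most $2\sqrt{D_T}+3\sqrt{m_T}+\kappa$. ∎

The quantity $\eta$ is the excess one-step log-loss on the data. It measures how well the transition law is estimated, not how predictable the next state is.

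### 4.6 General noise and input

Now let $v_t$ be any stationary process in a Euclidean space, for instance the measured input–output pair under process noise or feedback. Put $X_t=(v_{t-1},v_{t-2},\dots)$ and $z_t=\psi(X_t)$.

The *generative closure* draws $(v_t,z_{t+1})$ from the conditional law of $(v_0,z_1)$ given $z_0$. Let $Q_k(\cdot\mid z)$ be the law of its first $k$ samples from state $z$, and let $P_k(\cdot\mid\cdot)$ denote the true conditional laws. Define the conditional mutual informations

$$I_k=I(X_0;v_0^{k-1}\mid z_0),\qquad I_\infty=\sup_kI_k .$$

**Theorem 10 (Error in distribution).** For every $k\ge1$,

$$L_k=\mathbb E\,\mathrm{KL}\big(P_k(\cdot\mid X_0)\,\|\,Q_k(\cdot\mid z_0)\big)\le\sum_{j=1}^kI_j\le kI_\infty .$$

**Proof.** Since $z_0$ is a function of $X_0$,

$$L_k=I_k+\mathbb E\,\mathrm{KL}\big(P_k(\cdot\mid z_0)\,\|\,Q_k(\cdot\mid z_0)\big).$$

Compare the true law of $(X_0,v_0,v_1^{k-1})$ with a second law, in which $(X_0,v_0)$ is unchanged and $v_1^{k-1}$ is drawn from $Q_{k-1}(\cdot\mid z_1)$. By stationarity, their divergence is $L_{k-1}$, where $L_0=0$.

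Under the second law, $v_0^{k-1}$ has conditional law $Q_k(\cdot\mid z_0)$ given $z_0$. Data processing therefore bounds the last term above by $L_{k-1}$. Thus $L_k\le I_k+L_{k-1}$. ∎

The exact case $I_\infty=0$ corresponds to the known fact that a sufficient memory of the past can generate the process [22].

Theorem 10 also applies to the innovation form of [1], with white input and independent innovations of law $\mathcal N(0,\Sigma)$. A SUBNET whose encoder reads strictly past data then defines a conditional law of $v_0^{T-1}$ given $z_0$. Its divergence from the true law is $T\Delta_T^\Sigma/2$, where $\Delta_T^\Sigma$ is its excess loss weighted by $\Sigma^{-1}$. This bounds $I_T$, and the chain rule gives

$$I_\infty\le\tfrac12T\Delta_T^{\Sigma}+\sum_{j\ge T}I(X_0;v_j\mid v_0^{j-1}).$$

The last sum depends only on the data-generating process.

## 5 Examples and sharpness

In the first three examples the output is $y_t=x_t$, a point on the unit circle in $\mathbb C\cong\mathbb R^2$. The input contains an i.i.d. reset bit $b_t$ with $\mathbb P(b_t=1)=\delta$. A reset erases the state, so each system has the form (1).

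### 5.1 The constant of the closure

**Proposition 11.** The constant 4 in (5) cannot be reduced.

**Proof.** Let $\alpha=\pi/N$ and $u_t=(b_t,\theta_t)$, with $\theta_t$ uniform on the $2N$-th roots of unity and independent of $b_t$. Put $x_{t+1}=\theta_t$ if $b_t=1$, and $x_{t+1}=e^{i\alpha}x_t$ otherwise.

The encoder groups the roots into $N$ adjacent pairs. With $c=\cos(\alpha/2)$, we have $|H|=c$ and $d_j=(1-\delta)^j(1-c^2)$. Hence $D=(1-c^2)/\delta$.

At a reset, the closure enters the correct pair. Otherwise it stays or advances by one pair, each with probability $1/2$. This multiplies its mean output by $e^{i\alpha}\cos\alpha$. Summing over the time since the last reset gives

$$\lim_{k\to\infty}\|y_k-\hat y_k\|^2=1+c^2-\frac{2c^2\delta}{1-(1-\delta)\cos\alpha}.$$

Dividing by $D$, we obtain

$$\delta+\frac{4c^2\delta(1-\delta)}{1-(1-\delta)\cos\alpha}.$$

This tends to $4-3\delta$ as $N\to\infty$, and $\delta$ is arbitrary. ∎

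### 5.2 A lower bound for all models

**Proposition 12.** For each $\delta\in(0,1)$ there is a system with i.i.d. input such that

$$\liminf_{N\to\infty}\frac{e(N)}{D(N)}\ge1,\qquad\liminf_{N\to\infty}\ \inf_{T\ge1}\frac{e(N)}{D_T(N)/T}\ge\frac1\delta .$$

**Proof.** Let $\theta_t$ be uniform on the circle and independent of $b_t$. Put $x_{t+1}=\theta_t$ if $b_t=1$, and $x_{t+1}=\theta_tx_t$ otherwise. Encoding by $N$ equal arcs gives $d_j\le(1-\delta)^j\pi^2/(3N^2)$. Hence

$$D(N)\le\frac{\pi^2}{3N^2\delta},\qquad\frac{D_T(N)}T\le\frac{\pi^2}{3N^2}.$$

Take any model with $N\ge2$ states, and put $r_k=\|\mathbb E[x_k\mid\hat z_k]\|^2$. Its mean-square error at time $k$ is at least $1-r_k$. The variable

$$W=\mathbb E[x_{k+1}\mid\hat z_k,u_k,\omega_k]$$

has a rotation-invariant law, and $\|W\|^2=\delta+(1-\delta)r_k$.

Any $N$ points of the plane lie on $N$ rays from the origin. The angle between a uniform direction and the nearest ray is at most $\beta$ with probability at most $N\beta/\pi$. Every $N$-valued approximation of $W$ therefore has mean-square error at least $s_N\|W\|^2$, where

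$$s_N=\frac N\pi\int_0^{\pi/N}\sin^2\beta\,d\beta\sim\frac{\pi^2}{3N^2}.$$

Since $\mathbb E[x_{k+1}\mid\hat z_{k+1}]=\mathbb E[W\mid\hat z_{k+1}]$, it follows that

$$r_{k+1}\le(1-s_N)\big(\delta+(1-\delta)r_k\big).$$

Iterating gives $e(N)\ge s_N/(\delta+s_N)$, which proves both claims. ∎

### 5.3 Discrete input

**Proposition 13.** There are systems indexed by $N$, with i.i.d. binary input, for which $D(N)\to0$ while every deterministic $N$-state model has average error (11) at least $\frac12-o(1)$.

**Proof.** Let $\delta=N^{-3/2}$ and $u_t=b_t$. Put $x_{t+1}=1$ if $b_t=1$, and $x_{t+1}=e^{i\delta}x_t$ otherwise. Encoding by equal arcs gives $D(N)\le\pi^2/(N^2\delta)\to0$.

Under zero input, a deterministic model started at $z$ produces outputs $c_j(z)$ that are periodic for $j\ge N$, with some period $p\le N$. The state just after a reset is independent of the later bits. Splitting time at the resets shows that (11) is at least

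$$\min_z\mathbb E\,|e^{i\delta J}-c_J(z)|^2,\qquad\mathbb P(J=j)=\delta(1-\delta)^j .$$

Condition on $J\ge N$, which has probability $1-o(1)$, and on $J$ modulo $p$. Then $c_J(z)$ is constant. With $q=(1-\delta)^p$, the conditional variance of $e^{i\delta J}$ is

$$1-\frac{(1-q)^2}{|1-qe^{i\delta p}|^2}.$$

This tends to $1/2$ uniformly in $p\le N$, because $p\delta\le N^{-1/2}$. ∎

### 5.4 Dependent input

The last example adapts the finite-memory testing argument of Hellman and Cover [20].

**Proposition 14.** There are systems with stationary ergodic binary input and two-valued encoders for which $D\to0$ while every two-state model has average error (11) at least $\frac18-o(1)$.

**Proof.** Let $L$ be odd and large, and put $\delta=L^{-3}$. Let $\rho_t\in\{0,1\}$ be a stationary Markov chain that flips with probability $\delta$. Given $\rho$, the inputs are independent, and $u_t=\rho_t$ with probability $3/4$. Let $y_t=z_t$ be the majority of the last $L$ inputs.

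Hoeffding's inequality gives $\mathbb P(y_t\ne\rho_t)\le L\delta+e^{-L/8}$. For $j<L$ we have $d_j\le\mathbb P(y_j\ne y_0)$, and $d_j=0$ for $j\ge L$. Hence $D\le3L^2\delta+2Le^{-L/8}\to0$.

For a two-state model, $(\rho_k,\hat z_k)$ is a finite Markov chain, so its long-run average law is stationary. Under that law, put $p_\rho=\mathbb P(\hat z=1\mid\rho)$, and label the states so that $p_1\ge p_0$. Let $a_\rho$ and $b_\rho$ be the probabilities of the model transitions $0\to1$ and $1\to0$ given $\rho$. Each changes by a factor of at most 3 when $\rho$ changes.

Suppose $p_1>p_0$. Flips of $\rho$ move $p_1$ and $p_0$ towards each other, so stationarity requires

$$(1-p_1)a_1>p_1b_1,\qquad p_0b_0>(1-p_0)a_0 .$$

All four transition probabilities are then positive, and multiplying the inequalities gives $p_1(1-p_0)<9p_0(1-p_1)$. This forces $p_1-p_0<1/2$.

With $\bar p=(p_0+p_1)/2$, the squared correlation of $\rho$ and $\hat z$ is

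$$\frac{(p_1-p_0)^2}{4\bar p(1-\bar p)}\le p_1-p_0<\frac12 .$$

So any function of $\hat z$ estimates $\rho$ with mean-square error at least $1/8$. The same is immediate if $p_1=p_0$. Since $\|y_t-\rho_t\|\to0$, the claim follows. ∎

## 6 Conclusion

For systems with white input, an encoder that predicts the output well already determines a recursive model that simulates it well. The mean-square error is at most four times the cumulative prediction error of the encoder, at every horizon and without Lipschitz or contraction constants. A truncated loss is enough once the window covers the memory of the system. This supports training the state through output errors alone, as proposed in [1], provided the transition is then taken to be the conditional law of the encoded state.

The guarantee holds in mean square under the identification input. Outside the Gaussian construction of Theorem 8, the transition maps are only shown to be measurable. It remains open whether smooth nonlinear encoders admit smooth deterministic realizations of comparable accuracy, and what the best universal constant in $e(N)\le cD(N)$ is. We have shown that it lies between 1 and 4.
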